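# A Short Proof of the Regret Bound for Parameter-Free Learning of Low Variance Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the across-tasks regret bound of Denevi, Stamos and Pontil for learning a common bias without tuning. The algorithm, the assumptions and the constants are unchanged. The difficult part of the original argument is an imported regret bound for Krichevsky–Trofimov coin betting, usually obtained from estimates on the Gamma and Lambert functions. We replace it by comparing the wealth with the integral of $\exp(\lambda S)/\cosh^k\lambda$. The betting rule follows by integrating a derivative, and the growth of the wealth follows from $\cosh\lambda\le\exp(\lambda^2/2)$. The proof covers both the aggressive and the lazy variant of the method.

## 1 INTRODUCTION

When the target vectors of many tasks lie close to a common point, a learner can gain by using that point as a bias. Denevi, Stamos and Pontil [5] showed that the bias can be learned online, with no knowledge of its norm or of its distance from the targets. Their main result [5, Thm. 5] concerns $T$ tasks of $n$ points each. It bounds the regret by the guarantee available for any fixed bias $\theta$, plus a term of order $\|\theta\|\sqrt{nT}$ up to a logarithmic factor.

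Their proof splits the regret into four terms. Two are controlled by the standard bound for projected subgradient descent. The other two are controlled by the bound of Orabona and Pál [11, Cor. 5] for the Krichevsky–Trofimov (KT) bettor. Both bounds are quoted, and nearly all the work lies in the second. In this work we prove the theorem from the update rules, quoting neither.

**Contributions.** Our main contribution is a proof, in a few lines of calculus, of a Gaussian lower bound on the KT wealth. We then turn this into a regret bound using the inequality $\exp(z)\ge 2z$. The resulting proof of the theorem needs no special functions, no Stirling or Pinsker inequality, and no Fenchel conjugate. It also shows that the constant $24$ in the logarithmic factor can be lowered to $1$.

**Paper Organization.** Sec. 2 fixes the setting. Sec. 3 analyzes the updates of a magnitude and of a direction, and Sec. 4 combines them. The main theorem is stated and proved in Sec. 5, and Sec. 6 concludes. The classical computation for the directions is reproduced in App. A, and the lazy variant is treated in App. B.

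**Previous Work.** The KT estimator [8] was brought to parameter-free learning in [11]. There the wealth is bounded below by a ratio of Gamma functions. One proves that this potential is logarithmically convex, bounds it below by an exponential, and estimates the conjugate of the exponential with the Lambert function. The recent treatment in [10, Ch. 13] reaches the Gaussian wealth bound through the same ratio. Closest to our argument is the view of KT as exponential weights with a Beta prior [7], and of its potential as a Beta function [13]. That view explains the betting rule, but it leaves the Beta integral to be estimated. For instance, [7, Ex. 1] takes the estimate from [2, Lemma 9.3].

Our potential is that of [11], written as an integral over the natural parameter of the coin. The tools we apply to it are classical. The identity for the bet is an instance of the linearity of posterior means under conjugate priors [6]. The two inequalities involving $\cosh$ are those behind the Azuma–Hoeffding inequality [1], and integrating over $\lambda$ is the method of mixtures [12]. What we add is the observation that, in this parameter, they give the entire wealth bound without the potential ever being evaluated. We do not know of an earlier analysis of KT betting along these lines.

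The remaining ideas are borrowed. The passage from wealth to regret is due to [9], the separation of magnitude and direction to [4], and the analysis of the directions to [14]. The rule that regrets add when iterates are added is [3, Thm. 1].

## 2 SETTING

We adopt the setting of [5]. Tasks $t=1,\dots,T$ arrive in sequence, and task $t$ reveals the points $(x_{t,i},y_{t,i})\in\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, one at a time. Before each point the learner chooses $w_{t,i}\in\mathbb R^d$. It then pays $\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$, where $\ell_{t,i}=\ell(\cdot,y_{t,i})$. Its total loss is compared with that of arbitrary targets $w_1,\dots,w_T\in\mathbb R^d$, one per task. The data may be adversarial.

We write $\mathcal B$ for the closed Euclidean unit ball, and we set
$$\Phi(a)=\sqrt{\log(1+24a^2)}.$$
As in [5], the letters $e$ and $E$ denote initial wealths, so the exponential is always written $\exp$. All integrals are over $\lambda\in\mathbb R$. We make one assumption.

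**Assumption 1 (Bounded Inputs, Convex and Lipschitz Loss).** *There are $R,L>0$ such that $\|x\|\le R$ for all $x\in\mathcal X$, and $\ell(\cdot,y)$ is convex and $L$-Lipschitz for all $y\in\mathcal Y$.*

## 3 PRELIMINARIES

The method of [5] is built from two updates. We examine them in turn.

**Coin Betting.** A bettor starts with wealth $u_1=\epsilon>0$ and betting fraction $b_1=0$. On seeing the coin $c_k\in[-1,1]$, it sets
$$u_{k+1}=(1+b_kc_k)\,u_k,\qquad b_{k+1}=\frac{(k-1)b_k+c_k}{k}.\tag{1}$$
Writing $S_k=c_1+\dots+c_k$, we have $b_{k+1}=S_k/k$.

**Proposition 1 (Wealth Bound).** *If $c_1=0$, then for every $K\ge1$,*
$$u_{K+1}\ \ge\ \epsilon\sqrt{\frac{2}{\pi K}}\,\exp\Big(\frac{S_K^2}{2K}\Big).$$

**Proof.** Let
$$f_k(\lambda)=\frac{\exp(\lambda S_k)}{\cosh^k\lambda}.$$
Since $|S_k|\le k-1$, we have $0<f_k(\lambda)\le 2^k\exp(-|\lambda|)$. Hence the derivative $f_k'=(S_k-k\tanh\lambda)f_k$ integrates to zero, that is,
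$$\int f_k\tanh\lambda=b_{k+1}\int f_k.\tag{2}$$
By convexity in $c$, we have $\exp(\lambda c)\le\cosh\lambda+c\sinh\lambda$ for $|c|\le1$. Thus $f_{k+1}\le(1+c_{k+1}\tanh\lambda)f_k$, and (2) gives
$$\int f_{k+1}\le(1+b_{k+1}c_{k+1})\int f_k.$$
The factor on the right is positive, and by (1) it is the factor taking $u_{k+1}$ to $u_{k+2}$. Initially $u_2=\epsilon$ and $\int f_1=\int 1/\cosh\lambda=\pi$. By induction, and then by $\cosh\lambda\le\exp(\lambda^2/2)$,
$$u_{K+1}\ \ge\ \frac{\epsilon}{\pi}\int f_K\ \ge\ \frac{\epsilon}{\pi}\int\exp\Big(\lambda S_K-\frac{K\lambda^2}{2}\Big)=\epsilon\sqrt{\frac{2}{\pi K}}\,\exp\Big(\frac{S_K^2}{2K}\Big).\qquad\blacksquare$$

The hypothesis $c_1=0$ makes (1) the usual KT rule for the coins $c_2,c_3,\dots$, and it cannot be dropped. On the coins $1,-1,1,1,1,\dots$, the wealth vanishes from the second round on, while $S_K=K-2$. The regret against the constant stake $1$ is then linear. So the auxiliary statement [5, Prop. 1], which is formulated for (1) with arbitrary coins, needs such a hypothesis too. The main theorem is unaffected, because its algorithm always produces a zero first coin.

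**Projected Subgradient Descent.** Given vectors $g_k\in\mathbb R^d$ with $\|g_k\|\le C$, where $C>0$, the directions are
$$v_1=0,\qquad v_{k+1}=\operatorname{proj}_{\mathcal B}\Big(v_k-\frac1C\sqrt{\frac2k}\,g_k\Big).\tag{3}$$
They satisfy the following classical bound, whose telescoping proof is in App. A.

**Proposition 2 (Regret Bound for the Directions, after [14]).** *For every $K\ge1$ and $v\in\mathcal B$,*
$$\sum_{k=1}^K\langle g_k,v_k-v\rangle\le 2C\sqrt{2K}.$$

## 4 PARAMETER-FREE ONLINE ALGORITHM

Multiplying the bettor's stake $b_ku_k$ by the direction $v_k$, as in [4], gives a learner on all of $\mathbb R^d$.

> **Algorithm 1** Magnitude-Direction Learner
>
> **Input** $\epsilon>0$, $C>0$
>
> **Initialize** $b_1=0$, $u_1=\epsilon$, $v_1=0$
>
> **For** $k=1,\dots,K$
> 1. Output $a_k=b_ku_kv_k$.
> 2. Receive $g_k$ with $\|g_k\|\le C$, and set $c_k=-\langle g_k,v_k\rangle/C$.
> 3. Compute $v_{k+1}$ by (3).
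> 4. Compute $u_{k+1}$ and $b_{k+1}$ by (1).

Here $|c_k|\le1$, and $c_1=0$ because $v_1=0$. Therefore Prop. 1 applies.

**Proposition 3 (Regret Bound for Alg. 1).** *For all $g_1,\dots,g_K$ of norm at most $C$ and all $w\in\mathbb R^d$,*
$$\sum_{k=1}^K\langle g_k,a_k-w\rangle\le C\Big[\epsilon+\Big(2\sqrt2+\Phi\big(\epsilon^{-1}\|w\|K\big)\Big)\|w\|\sqrt K\Big].$$

**Proof.** Write $w=rv$ with $r=\|w\|$ and $v\in\mathcal B$. By (1), $\langle g_k,a_k\rangle=C(u_k-u_{k+1})$. By Prop. 2, $-\sum_k\langle g_k,v\rangle\le C(S_K+2\sqrt{2K})$. Hence
$$\frac1C\sum_{k=1}^K\langle g_k,a_k-w\rangle\le\epsilon+2r\sqrt{2K}+rS_K-u_{K+1}.$$
Put $\varphi=\Phi(rK/\epsilon)$ and define $y$ by $S_K=(\varphi+y)\sqrt K$. It remains to show that $u_{K+1}\ge ry\sqrt K$.

For $y\le0$ this holds because the wealth is positive. For $y>0$, we have $(\varphi+y)^2\ge\varphi^2+y^2$ and $\exp(\varphi^2/2)\ge rK/\epsilon$, so Prop. 1 gives
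$$u_{K+1}\ \ge\ r\sqrt K\,\sqrt{\frac2\pi\exp(y^2)}\ \ge\ ry\sqrt K.$$
The last step uses $\exp(y^2)\ge2y^2$ and $\pi\le4$. $\blacksquare$

## 5 LEARNING THE BIAS

The aggressive method of [5] adds the outputs of two copies of Alg. 1. The outer copy runs through all the data and outputs the bias. The inner copy is restarted at each task.

> **Algorithm 2** Learning the Bias, Aggressive Version [5, Alg. 4]
>
> **Input** $e>0$, $E>0$, and $R,L$ as in Asm. 1
>
> **Initialize** an outer copy of Alg. 1 with $(\epsilon,C)=(E,RL)$
>
> **For** $t=1,\dots,T$, start a new inner copy with $(\epsilon,C)=(e,RL)$, and **for** $i=1,\dots,n$
> 1. Let $\theta_{t,i}$ and $a_{t,i}$ be the outputs of the outer and the inner copy.
> 2. Play $w_{t,i}=a_{t,i}+\theta_{t,i}$ and receive $(x_{t,i},y_{t,i})$.
> 3. Set $g_{t,i}=s_{t,i}x_{t,i}$, where $s_{t,i}\in\partial\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$.
> 4. Send $g_{t,i}$ to both copies.

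This is [5, Alg. 4] with its steps regrouped. The inner copy performs steps 3a–b and 4a–c of that algorithm. The outer copy performs steps 3A–B and 4A–C, with counter $k=(t-1)n+i$.

**Theorem 4 (Across-Tasks Regret Bound for Alg. 2, [5, Thm. 5]).** *Under Asm. 1, for all $w_1,\dots,w_T\in\mathbb R^d$ and all $\theta\in\mathbb R^d$, the iterates of Alg. 2 satisfy*
$$\sum_{t=1}^T\sum_{i=1}^n\Big(\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)-\ell_{t,i}(\langle x_{t,i},w_t\rangle)\Big)\le\sum_{t=1}^T\sum_{i=1}^n\langle g_{t,i},w_{t,i}-w_t\rangle\le\mathrm A+\mathrm B,$$
*where*
$$\mathrm A=RL\Big[eT+\Big(2\sqrt2\,\mathrm{Var}(\theta)+\widehat{\mathrm{Var}}(\theta)\Big)\sqrt n\,T\Big],$$
$$\mathrm B=RL\Big[E+\Big(2\sqrt2+\Phi\big(E^{-1}\|\theta\|nT\big)\Big)\|\theta\|\sqrt{nT}\Big],$$
$$\mathrm{Var}(\theta)=\frac1T\sum_{t=1}^T\|w_t-\theta\|,\qquad\widehat{\mathrm{Var}}(\theta)=\frac1T\sum_{t=1}^T\Phi\big(e^{-1}\|w_t-\theta\|n\big)\|w_t-\theta\|.$$

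**Proof.** The first inequality is the subgradient inequality. For the second, write
$$\sum_{t,i}\langle g_{t,i},w_{t,i}-w_t\rangle=\sum_t\sum_i\langle g_{t,i},a_{t,i}-(w_t-\theta)\rangle+\sum_{t,i}\langle g_{t,i},\theta_{t,i}-\theta\rangle.$$
Asm. 1 gives $\|g_{t,i}\|\le RL$, and Prop. 3 holds for every such sequence, however it is generated. Applied to each inner copy, with $K=n$ and $w=w_t-\theta$, it bounds the first term by $\mathrm A$. Applied to the outer copy, with $K=nT$ and $w=\theta$, it bounds the second term by $\mathrm B$. $\blacksquare$

The only properties of $\Phi$ we used are $\Phi(a)\ge0$ and $\exp(\Phi(a)^2/2)\ge a$. Hence Prop. 3 and Thm. 4 remain true with the smaller function $\sqrt{\log(1+a^2)}$ in place of $\Phi(a)$.

To see where the saving over earlier proofs comes from, substitute $q=(1+\tanh\lambda)/2$ in the integral of Prop. 1. This gives a Beta integral, and so
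$$\frac\epsilon\pi\int f_k=\epsilon\,\frac{2^{k-1}\,\Gamma\big(\frac{k+S_k}2\big)\,\Gamma\big(\frac{k-S_k}2\big)}{\pi\,(k-1)!},$$
which is the potential of [10, 11] after $k-1$ rounds. Our proof does not use this identity. Starting from the right side, the Gaussian lower bound requires an estimate of Gamma functions that is uniform in $S_k$. Starting from the left side, it is a pointwise inequality between integrands.

## 6 CONCLUSION

We proved the across-tasks regret bound of [5] from one integral comparison, one telescoping sum and one scalar inequality. The simplification comes from keeping the KT potential as an integral over the natural parameter, where both its recursion and its size can be read off directly. The experiments in [5] also use a bettor based on the online Newton step [4], which the theorem does not cover. It would be interesting to find an equally short analysis of that variant.

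## APPENDIX

App. A contains the proof of Prop. 2. App. B derives the bound for the lazy method.

## A PROOF OF PROP. 2

Let $\gamma_k=\sqrt{2/k}$ and $D_k=4-\|v_k-v\|^2\in[0,4]$. Projection onto $\mathcal B$ does not increase the distance to $v$, so
$$\|v_{k+1}-v\|^2\le\|v_k-v\|^2-\frac{2\gamma_k}{C}\langle g_k,v_k-v\rangle+\gamma_k^2.$$
Rearranging and using $D_k\ge0$,
$$\frac1C\langle g_k,v_k-v\rangle\le\frac{D_{k+1}-D_k}{2\gamma_k}+\frac{\gamma_k}2\le\frac{\sqrt k\,D_{k+1}-\sqrt{k-1}\,D_k}{\sqrt8}+\frac1{\sqrt{2k}}.$$
Sum over $k\le K$. The first terms telescope to $\sqrt K D_{K+1}/\sqrt8\le\sqrt{2K}$. The second terms add up to at most $\sqrt{2K}$, since $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. $\blacksquare$

## B LAZY VERSION OF THE METHOD

The lazy method [5, Alg. 5] differs from Alg. 2 only in its outer copy. That copy has parameters $(\epsilon,C)=(E,RLn)$ and keeps one output $\theta_t$ throughout task $t$. At the end of the task it receives $G_t=\sum_{i=1}^ng_{t,i}$.

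**Theorem 5 (Across-Tasks Regret Bound for the Lazy Version, [5, App. D]).** *The conclusion of Thm. 4 holds for the lazy method, with the same $\mathrm A$ and with*
$$\mathrm B=RLn\Big[E+\Big(2\sqrt2+\Phi\big(E^{-1}\|\theta\|T\big)\Big)\|\theta\|\sqrt T\Big].$$

**Proof.** Split the regret as in the proof of Thm. 4. The first term is again at most $\mathrm A$. The second is now $\sum_t\langle G_t,\theta_t-\theta\rangle$, where $\|G_t\|\le RLn$. Prop. 3 with $K=T$ and $w=\theta$ bounds it by $\mathrm B$. $\blacksquare$
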